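\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{bm,fixmath}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\x}{\mathbold{x}}
\newcommand{\w}{\mathbold{w}}
\newcommand{\z}{\mathbold{z}}
\newcommand{\uv}{\mathbold{u}}
\newcommand{\vv}{\mathbold{v}}
\newcommand{\rv}{\mathbold{r}}
\newcommand{\gv}{\mathbold{g}}
\newcommand{\Am}{\mathbold{A}}
\newcommand{\Pm}{\mathbold{P}}
\newcommand{\one}{\pmb{1}}
\newcommand{\Ts}{T_\mathrm{s}}
\newcommand{\dM}{d_\mathrm{M}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}

\title{\LARGE \bf The Price of Exactness in Distributed \\ Time-Varying Convex Optimization}
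\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper determines how much tracking accuracy a distributed algorithm gives up by being exact on static problems. We consider all linear time-invariant methods that make one gradient or proximal query per node and sample, and use the query point as their estimate. Memory, communication and tuning are unrestricted. For given bounds on the drift and on the heterogeneity of the costs, we prove that the best worst-case tracking error of an exact method grows as the cube root of the condition number. Standard ADMM attains this order. The same ADMM with a dual regularization has an error that does not depend on the condition number, and so it beats \emph{every} exact method of the class by an unbounded factor. The lower bound holds in dimension seven and comes from a slow build-up of error in the local gradients, followed by a burst in the estimates. A second local solve per sample suffices to combine exactness with the accuracy of the regularized method.
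\end{abstract}

\section{Introduction}
Consider $N\geq2$ nodes of a network that must follow the solution of
\begin{equation}\label{eq:continuous}
	\bar{\x}^*(t) = \argmin_{\bar{\x} \in \reals^n} \sum_{i=1}^N f_i(\bar{\x}; t),
\end{equation}
where the strongly convex and smooth cost $f_i$ is known to node $i$ alone. The costs are revealed at the times $t_k=k\Ts$, and the nodes can afford one iteration of an algorithm before the next sample arrives.

A designer can start from an \emph{exact} algorithm, one that converges to the solution when the costs do not change. The alternating direction method of multipliers (ADMM), dual decomposition and gradient tracking are of this kind, and their tracking errors have been bounded in~\cite{ling,simonetto,yuan}. Alternatively, the designer can accept a bias and regularize the dual problem~\cite{koshal,source,zhang}. Bastianello, Simonetto and Carli~\cite{source} introduced a dual-regularized ADMM and observed in a numerical example that it tracks better than exact dual decomposition. They argued that regularization can improve speed and accuracy at once when the problem varies in time. Yuan, Xu and Ling~\cite{yuan} reached a related conclusion by comparing upper bounds for diffusion and gradient tracking.

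These comparisons leave open whether the advantage would disappear against a better exact method. To settle this, one needs a lower bound for all exact methods which a regularized method breaks. We are not aware of such a bound. The one of Madden, Becker and Dall'Anese~\cite{madden} concerns centralized gradient methods, exact or not, and the one of Van Scoy and Bianchin~\cite{vanscoy} concerns convergence rates under a known model of the variation.

Let $\mu$ be the strong convexity constant, $\kappa$ the condition number, $\delta$ a bound on the change of the gradients between samples, and $G$ a bound on the local gradients at the solution. For $\delta\leq G\leq\kappa\delta$, and up to constants that depend on the network, our contributions are the following.

$\bullet$ We prove that every exact linear method with one query per node and sample has worst-case tracking error at least $(\kappa^2G\delta^5)^{1/6}/\mu$. This is the main result.

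$\bullet$ We prove that standard ADMM attains this bound. It is therefore optimal among these methods, which cannot gain more than a constant from momentum, extrapolation or additional communication.

$\bullet$ We prove that the dual-regularized ADMM has error at most $\sqrt{G\delta}/\mu$, smaller by the factor $(\kappa\delta/G)^{1/3}$. We then remove its static bias, at the cost of a second local solve.

Several ideas come from earlier work. The feedback model of distributed algorithms follows~\cite{canonical,ryu}. Lemma~\ref{lem:exact} is a gain-margin argument, of the kind applied to convergence rates in~\cite{wu}. Lemma~\ref{lem:clock} rests on smooth convex interpolation~\cite{taylor}, and one of our Lyapunov functions is modeled on the Douglas-Rachford envelope~\cite{patrinos}. The analysis of the regularized method is the usual split into contraction and bias, as in~\cite{source}, with a bias bound that vanishes with the regularization. Finally, the failure that we exhibit resembles bursting in adaptive control~\cite{anderson}, where leakage~\cite{ioannou} plays the role of regularization.

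\vskip2mm
{\footnotesize
\noindent{\bf Notation.} The network is a connected undirected graph, with neighborhoods $\mathcal{N}_i$, degrees $d_i$ and maximum degree $\dM$. Norms are Euclidean unless marked, $\one$ is the vector of ones and $\mathbf{e}_j$ the $j$-th unit vector. An $N\times N$ matrix acts on stacked local vectors through its Kronecker product with the identity. We write $\mathcal{S}_{\mu,L}(\reals^n)$ for the $\mu$-strongly convex functions with $L$-Lipschitz gradient, and $\kappa=L/\mu$. We identify $\mathbb{C}$ with $\reals^2$.\par}

\section{Exact and Regularized Methods}

In this section we fix the class of problems and the algorithms to be compared.

\subsection{Problem formulation}
Write $f_{i,k}=f_i(\cdot;t_k)$ and $\bar{\x}_k^*=\bar{\x}^*(t_k)$. For the stacked local copies $\x=(\x_1,\ldots,\x_N)$, set $f_k(\x)=\sum_if_{i,k}(\x_i)$ and $\x_k^*=\one\otimes\bar{\x}_k^*$.

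\smallskip\begin{assumption}\label{as:main}
For all $i$ and $k$: \emph{(i)} $f_{i,k}\in\mathcal{S}_{\mu,L}(\reals^n)$; \emph{(ii)} $\norm{\nabla f_{i,k+1}-\nabla f_{i,k}}\leq\delta$ everywhere; \emph{(iii)} $\norm{\nabla f_{i,k}(\bar{\x}_k^*)}\leq G$.
\end{assumption}\smallskip

This is the sampled form of the setting of~\cite{source}. Item \emph{(ii)} holds with $\delta=C_0\Ts$ if $\norm{\nabla_{t\x}f_i}\leq C_0$, and \emph{(iii)} amounts to the existence of bounded optimal multipliers. We call a finite or infinite sequence of costs \emph{admissible} if it satisfies Assumption~\ref{as:main}. The worst-case tracking error of a method is
$$
	\Err=\sup\ \limsup_{k\to\infty}\ \max_i\norm{\x_{i,k}-\bar{\x}_k^*},
$$
with the supremum taken over infinite admissible sequences.

\subsection{Exact linear methods}
A \emph{linear method} generates its estimates by
\begin{equation}\label{eq:linear}
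	\x_k=-\sum_{j=0}^kM_j\vv_{k-j},\quad \vv_k=\nabla f_k(\x_k)-\mu\x_k.
\end{equation}
Here $M_j\in\reals^{N\times N}$, the function $M(\zeta)=\sum_jM_j\zeta^j$ is rational, and $M_0$ is lower triangular with nonnegative diagonal. Thus~\eqref{eq:linear} has a unique solution, computed node by node. A diagonal entry of $M_0$ equal to $0$, $1/(\mu+\rho)$ or $1/\mu$ corresponds to a gradient evaluation, a proximal step or a conjugate gradient evaluation $\nabla f_{i,k}^\star$, respectively. The method is \emph{exact} if $\x_k\to\x^*$ for all time-invariant costs in $\mathcal{S}_{\mu,L}(\reals^n)$.

Equation~\eqref{eq:linear} is the input-output form of a finite-dimensional linear recursion, started at zero, whose estimates are its query points. It covers the canonical form of~\cite{canonical}, and hence EXTRA, NIDS and gradient tracking. It also covers dual decomposition, ADMM and frugal resolvent splittings~\cite{ryu}, along with their variants that use constant momentum or extrapolate past iterates. The matrices $M_j$ may depend on $\mu,L,\delta,G$, and they need not respect the graph.

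\subsection{Dual-regularized ADMM}
There is one auxiliary variable $\z_{ij}$ for each ordered pair of neighbors. Define $[\Am\x]_{ij}=\x_i$ and $[\Pm\z]_{ij}=\z_{ji}$. Given a penalty $\rho>0$, a regularization $\epsilon\geq0$ and a relaxation $\alpha\in(0,1]$, the algorithm reads as follows.

\smallskip
{\bf\sf Running ADMM with Dual Regularization \hrule}
\begin{enumerate}
\item[\bf 0.] Start from $\z_0=0$.
\item[\bf 1.] At time $t_k$, node $i$ takes as $\x_{i,k}$ the minimizer of
$$
	f_{i,k}(\x_i)+\frac{1}{2\rho(1+\epsilon\rho)}\sum_{j\in\mathcal{N}_i}\norm{\rho\x_i-\z_{ij,k}}^2,
$$
and sets $\w_{ij,k}=(\z_{ij,k}-\rho\x_{i,k})/(1+\epsilon\rho)$.
\item[\bf 2.] It sends $\z_{ij,k}-2\w_{ij,k}$ to each $j\in\mathcal{N}_i$.
\item[\bf 3.] It sets $\z_{ij,k+1}=(1-\alpha)\z_{ij,k}+\alpha(\z_{ji,k}-2\w_{ji,k})$.
\end{enumerate}
\hrule\smallskip

In stacked form,
\begin{equation}\label{eq:admm}
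\begin{gathered}
	\z_k=\w_k+\rho(\Am\x_k+\epsilon\w_k),\quad \nabla f_k(\x_k)=\Am^\top\w_k,\\
	\z_{k+1}=(1-\alpha)\z_k+\alpha\Pm(\z_k-2\w_k).
\end{gathered}
\end{equation}
For $\alpha=1$ this is the iteration of~\cite[Appendix~D]{source}, run with one correction step and no prediction. For $\alpha=1/2$ and $\epsilon=0$ it is the standard distributed ADMM, which is exact~\cite{shi}. In all cases it is a linear method.

\section{The Price of Exactness}

\subsection{Tracking analysis}

\begin{theorem}[Price of exactness]\label{th:main}
Let $0<\delta\leq G\leq\kappa\delta$, and set $\Gamma=\kappa\delta/G$ and $\rho=\mu\sqrt{G/\delta}$. There are a constant $c>0$ depending only on $N$, and a constant $C$ depending only on the graph, such that:

\emph{(a)} if $n\geq7$, every exact linear method has
$$
	\Err\geq c\,\Gamma^{1/3}\sqrt{G\delta}/\mu;
$$

\emph{(b)} the exact ADMM, with $\epsilon=0$ and $\alpha=1/2$, has
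$$
	\Err\leq C\,\Gamma^{1/3}\sqrt{G\delta}/\mu;
$$

\emph{(c)} the regularized ADMM, with $\epsilon=\delta/(\mu G)$ and any $\alpha\in[1/2,1]$, has
$$
	\Err\leq C\sqrt{G\delta}/\mu.
$$
\end{theorem}
\smallskip
\begin{proof}
See Section~\ref{sec:lower} for \emph{(a)}, Appendix~\ref{app:exact-admm} for \emph{(b)} and Appendix~\ref{app:reg-admm} for \emph{(c)}. In all three we divide the costs by $\mu$, and so assume $\mu=1$.
\end{proof}
\smallskip

The restriction to a single query, made at the estimate, cannot be dropped from \emph{(a)}. The next result shows this by running both versions of ADMM side by side.

\smallskip\begin{corollary}[Exactness with two solves]\label{cor:two}
Let $\x_k^\mathrm{e}$ and $\x_k^\mathrm{r}$ be the iterates in \emph{(b)} and \emph{(c)}, and for $k\geq D:=\lceil\kappa\rceil$ define
$$
	\hat{\x}_k=\x_k^\mathrm{r}+\frac1D\sum_{j=0}^{D-1}(\x_{k-j}^\mathrm{e}-\x_{k-j}^\mathrm{r}).
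$$
Then $\hat{\x}_k\to\x^*$ on static problems, and the tracking error of $\hat{\x}_k$ is at most $C\sqrt{G\delta}/\mu$.
\end{corollary}
\smallskip
\begin{proof}
On a static problem $\x_k^\mathrm{r}$ converges and $\x_k^\mathrm{e}\to\x^*$, which gives the first claim. For the second, let $\mu=1$, sum~\eqref{eq:Z} over $D$ consecutive steps and use~\eqref{eq:Zbound}. For large $k$, the mean of $\norm{\x_{k-j}^\mathrm{e}-\x_{k-j}^*}^2$ over the window is then at most $C\rho^2\delta^2=CG\delta$. Now apply \emph{(c)} and the triangle inequality.
\end{proof}

\subsection{Trade-offs}
With $\delta=C_0\Ts$, the best exact method has error of order $\kappa^{1/3}\Ts^{5/6}$, while the regularized ADMM has error of order at most $\Ts^{1/2}$. In the range of Theorem~\ref{th:main}, regularization wins as soon as $\Ts$ exceeds a constant multiple of $G/(\kappa C_0)$. Its tuning does not involve $L$. By contrast, no exact linear method admits an error bound that is uniform in $L$, even if it is retuned for each $L$.

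The loss of the exact ADMM is concentrated in rare bursts. Indeed, the proof of Corollary~\ref{cor:two} shows that its time-averaged error is $O(\sqrt{G\delta}/\mu)$. An analysis of that average alone would miss the gap.

\subsection{Communication complexity}
The algorithms in \emph{(b)} and \emph{(c)} send one vector to each neighbor per sample, and that of Corollary~\ref{cor:two} sends two. The lower bound allows unlimited communication between queries, including with a central coordinator.

\section{Construction of the Worst Case}\label{sec:lower}

We now prove Theorem~\ref{th:main}\emph{(a)}. Let $\mu=1$ and $\ell=\kappa-1$, so that each cost is $\frac12\norm{\cdot}^2$ plus a convex $\ell$-smooth function $h$. If $p=\nabla h(x)$ and $y=x-p/\ell$, and likewise at a second point $x^*$, then $\ip{p-p^*}{y-y^*}\geq0$. We call this quantity the \emph{slack}. It is a sum over coordinates, so a surplus in some coordinates can pay for a deficit in others.

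The plan is as follows. An exact method does not respond to constant gradients that sum to zero over the nodes. Hence a gradient error of size $W$ can be stored, at a slack deficit of only $W^2/\ell$. A small oscillation, the \emph{pump}, pays for this deficit indefinitely. A \emph{valve} then releases the stored error and briefly yields a much larger slack, which pays for a large error in the estimates. A \emph{clock} coordinate realizes the whole scenario by fixed costs with slowly varying linear terms.

Fix an exact linear method and put
\begin{equation}\label{eq:parameters}
	E=c_*\Gamma^{1/3}\sqrt{G\delta},\quad s=\eta\delta/E,\quad\Omega_0=\sqrt{\delta/G}.
\end{equation}
We assume $\Err\leq E$ and derive a contradiction. In this section and in Appendices~\ref{app:first}--\ref{app:last}, the constants $c$, $C$ and those in $O(\cdot)$ depend only on $N$. We take first $\eta$ small, then $c_*$ small, and finally $\Gamma\geq\Gamma_0$ large, all in terms of $N$. In particular $s\leq\Omega_0\leq1$ and $\ell\geq\ell\Omega_0^2\geq\Gamma/2$. The case $\Gamma<\Gamma_0$ is treated at the end. Examples in fewer than $n$ variables are padded with the cost $\frac12\norm{\cdot}^2$.

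\subsection{Consequences of exactness}
Define $K=M+I/\ell$ and, for $i\neq j$,
$$
	S_{ij}=K_{ii}-K_{ij}K_{ji}/K_{jj}.
$$

\begin{lemma}\label{lem:exact}
Let $H=\operatorname{diag}(H_i)$ with $0\preceq H_i\preceq\ell I$. On the closed unit disk, $M$ and $(I+MH)^{-1}M$ are analytic, and $K_{ii}$ and $S_{ij}$ are analytic and omit $(-\infty,0]$. Moreover, $M(1)=\one\one^\top/N$ and
\begin{equation}\label{eq:harnack}
	S_{ij}(e^{-z})\geq z^2K_{ii}(e^{-z})/9,\quad0<z\leq1.
\end{equation}
\end{lemma}
\smallskip
\begin{lemma}\label{lem:finite}
On a finite admissible sequence that starts with $f_{i,0}=\frac12\norm{\cdot}^2$, the error never exceeds $\Err$. Consequently,
\begin{equation}\label{eq:common}
	\norm{M(e^{-z})\one-\one}_\infty\leq Ez/\delta,\quad z>0.
\end{equation}
\end{lemma}
\smallskip
\begin{proof}
See Appendix~\ref{app:first} for both lemmas.
\end{proof}
\smallskip

Let $\beta=\delta/4$, and run the method on the admissible scalar costs $x^2-2\beta kx$, the same at all nodes. We call this the \emph{clock run}, and denote its signals by $x_i^\mathrm{c}(k)$ and $v_i^\mathrm{c}(k)=x_i^\mathrm{c}(k)-2\beta k$. By Lemma~\ref{lem:exact} with $H=I$, the estimates are the convolution of a ramp with an exponentially decaying kernel. The solution is $\beta k$, so there are lags $\lambda_i$ with
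\begin{equation}\label{eq:lags}
	x_i^\mathrm{c}(k)-\beta(k+\lambda_i)\to0,\quad|\lambda_i|\leq E/\beta=4\eta/s.
\end{equation}

\subsection{Pump, valve and clock}
If node $i$ measures time by $t=k+\lambda_i$, the frequency response $K(e^{-\ii\omega})$ becomes the matrix $K^\omega$ with entries $e^{-\ii\omega(\lambda_i-\lambda_j)}K_{ij}(e^{-\ii\omega})$. This change leaves $K_{ii}$ and $S_{ij}$ as they are. Given $\omega\in[0,\pi]$, $\hat p,\hat p^*\in\mathbb{C}^N$ and $\xi\in\mathbb{C}$, set
\begin{gather*}
	\hat y=-K^\omega\hat p,\qquad\hat y^*=\xi\one-\hat p^*/\ell,\\
	\gamma_i=\re\big[\overline{(\hat p_i-\hat p_i^*)}(\hat y_i-\hat y_i^*)\big],\\
	\Lambda=\max_i(|\hat p_i|+|\hat p_i^*|)(|\hat y_i|+|\hat y_i^*|).
\end{gather*}
Stars mark quantities at the solution, whose amplitude is $\xi$. We call these data a \emph{pump of strength} $\PP=\sum_i\gamma_i>0$ if
\begin{equation}\label{eq:pump}
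\begin{gathered}
	\textstyle\sum_i(\hat p_i^*+\xi)=0,\quad|\hat p_i^*+\xi|\leq G,\\
	\gamma_i\geq-\PP,\quad\omega\Lambda\leq\delta\sqrt{\PP}.
\end{gathered}
\end{equation}

\begin{lemma}[Pump]\label{lem:pump}
There are $\Omega\in[s,\Omega_0]$, a pump of strength $\PP\in[c\delta^2/\Omega^2,\delta^2/\Omega^2]$, and $J\in[cs\Omega,1]$ such that
\begin{equation}\label{eq:J}
	J\leq\max\big\{s^2,\ \max_{i\neq j}S_{ij}(e^{-s})\big\}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pump}.
\end{proof}

\smallskip\begin{lemma}[Valve]\label{lem:valve}
There are $\nu\in\{s,2s\}$, $c_2\in[c,C]$ and $\tau,a^1,a^2,y^1,y^2\in(\reals^2)^N$ of norm at most $C$, with $\sum_i\tau_i=0$ and $Jy^q=-K(e^{-qs})a^q$ for $q=1,2$, such that
$$
	\tilde p(t)=\tau+a^1e^{st}+a^2e^{2st},\quad\tilde y(t)=y^1e^{st}+y^2e^{2st}
$$
satisfy, for all $i$ and $t\leq0$, $|\ip{\tilde p_i}{\dot{\tilde y}_i}|\leq Cse^{\nu t}$ and
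$$
	\int_{-\infty}^t\ip{\tilde p_i}{\dot{\tilde y}_i}\geq4c_2e^{\nu t},\quad\int_{-\infty}^t\ip{\dot{\tilde p}_i}{\tilde y_i}\geq-c_2e^{\nu t}.
$$
\end{lemma}
\begin{proof}
See Appendix~\ref{app:valve}.
\end{proof}

\smallskip\begin{lemma}[Clock]\label{lem:clock}
Let $\ell\geq16$ and $T\in\reals$. Let $p,y,p^*,y^*$ be smooth curves in $\reals^6$, and $B,m$ smooth positive functions, on a compact interval. Define $r$ by
$$
	\beta r=\ip{p-p^*}{\dot y}-\ip{\dot p^*}{y-y^*}-\dot B.
$$
Suppose that $\sqrt m$ is $\beta$-Lipschitz and that, for all times $t,u$, all $q\in\{p,p^*\}$ and all $w\in\{y,y^*\}$,
\begin{subequations}
\begin{gather}
	m\leq B\leq\ip{p-p^*}{y-y^*}-m,\label{eq:c0}\\
	\max\{|\ip{p-p^*}{\dot w}|,\ \beta|r|\}\leq\beta\sqrt m/16,\label{eq:c1}\\
	\max\{|\ip{\dot q(t)}{\dot w(u)}|,\ \beta|\dot r|\}\leq\beta^2/16.\label{eq:c2}
\end{gather}
\end{subequations}
Then there is a convex $\ell$-smooth $h:\reals^7\to\reals$ with bounded gradient such that, at every time $t$,
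\begin{subequations}
\begin{align}
	\nabla h\big(y+p/\ell,\beta(t+T)\big)&=\big(p,\beta(t+T)\big),\label{eq:hA}\\
	\nabla h\big(y^*\!+p^*\!/\ell,\beta(t+T)\big)&=\big(p^*\!,\beta(t+T)+r\big).\label{eq:hO}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:last}.
\end{proof}

\subsection{Proof of the lower bound}
We use a small rate $\sigma>0$ and a large integer horizon $T$. By $o(1)$ we mean a term that vanishes, uniformly in time, when $T\to\infty$ and then $\sigma\to0$, with everything else fixed.

\emph{Step 1: the curves.} Let $W^2=C_1E^2/J$ and $R(t)=c_2C_1E^2e^{\nu t}$, where $C_1$ is a large constant depending only on $N$. For $t\leq-1/s$ put $t_i=t-\lambda_i\leq0$. The curves $p_i,y_i,p_i^*,y_i^*$ of node $i$ consist of four blocks, and the starred curves vanish outside the first.

1) \emph{Pump}, in $\mathbb{C}$: the four curves are $\hat p_i,\hat y_i,\hat p_i^*,\hat y_i^*$ multiplied by $\eta e^{(\sigma+\ii\omega)t}$.

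2) \emph{Transfer}, in $\reals$: with $q_0=\sqrt{\PP/(2N)}$ and $q_i=(\PP/N-\gamma_i)/q_0-q_0$,
$$
	p_i=\eta q_ie^{\sigma t},\quad y_i=\eta(q_0-q_i/\ell)e^{\sigma t}.
$$

3) \emph{Valve}, in $\reals^2$:
\begin{align*}
	p_i&=W\big(\tilde p_i(t_i)-\tau_i+\tau_ie^{\sigma t}\big),\\
	y_i&=W\big(J\tilde y_i(t_i)-\tau_ie^{\sigma t}/\ell\big).
\end{align*}

4) \emph{Probe}, in $\reals$:
$$
	p_i=-200Ee^{\nu t_i/2},\quad y_i=-[K(e^{-\nu/2})\one]_i\,p_i.
$$

\emph{Step 2: the slack.} By~\eqref{eq:pump}, $|\gamma_i|\leq N\PP$. The first two blocks therefore have slack
$$
	\Sigma_i(t)=\eta^2\Big(\frac{\PP}{2N}-\frac{q_i^2}{\ell}\Big)e^{2\sigma t}\geq\frac{\eta^2\PP}{4N}e^{2\sigma t}.
$$
The slack of the last two blocks is $U_i+V_i$, where $U_i=\int_{-\infty}^t\ip{p_i}{\dot y_i}$ and $V_i=\int_{-\infty}^t\ip{\dot p_i}{y_i}$ are taken over these blocks. We compare them with $W^2J$ times the integrals of Lemma~\ref{lem:valve}. The lag changes $e^{\nu t}$ by a factor $1+O(\eta)$. The probe adds $O(E^2e^{\nu t})$, with a constant independent of $C_1$. The term $\tau_ie^{\sigma t}/\ell$ adds $O(W^2/\ell)e^{2\sigma t}$. Replacing $\tau_i$ by $\tau_ie^{\sigma t}$ adds $o(1)e^{2\sigma t}$, because $|e^{\sigma t}-1|e^{st}\leq\sigma|t|e^{st}$. Thus, for $C_1$ large,
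$$
	U_i\geq3R-\chi e^{2\sigma t},\qquad V_i\geq-\tfrac32R-\chi e^{2\sigma t},
$$
with $\chi=CW^2/\ell+o(1)$. The cube root in~\eqref{eq:parameters} enters here. By Lemma~\ref{lem:pump},
$$
	\frac{W^2}{\ell\eta^2\PP}\leq\frac{CE^2\Omega}{\ell\eta^2s\delta^2}\leq\frac{CE^3\Omega_0}{\ell\eta^3\delta^3}\leq\frac{Cc_*^3}{\eta^3}.
$$
So $\chi\leq\eta^2\PP/(16N)$ for small $c_*$, and~\eqref{eq:c0} holds with
$$
	B_i=\tfrac12\Sigma_i+U_i-2R,\qquad m=\frac{\eta^2\PP}{16N}e^{2\sigma t}+\frac R2.
$$
Since $\eta^2\PP\leq\eta^2\delta^2/s^2=E^2$, we also have $m\leq CE^2$.

\emph{Step 3: the costs.} The derivative of $U_i$ cancels in the definition of $r_i$. Hence $\beta r_i$ equals $2\dot R$ plus a constant multiple of $e^{2\sigma t}$, with coefficient $O(\eta^2\omega\Lambda)+o(1)$. Writing $\bar r$ for the mean over the nodes, we get
$$
	r_i=\bar r+\varrho_ie^{2\sigma t},\qquad\textstyle\sum_i\varrho_i=0,
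$$
with $\varrho_i$ bounded as $\sigma\to0$. The left side of~\eqref{eq:c1} is at most
$$
	(C\eta^2\omega\Lambda+o(1))e^{2\sigma t}+CsR\leq(C\eta\delta+o(1))\sqrt m,
$$
by~\eqref{eq:pump} and $sE=\eta\delta$. The left side of~\eqref{eq:c2} is at most $\eta^2\omega^2\Lambda+Cs^2E^2+o(1)\leq C\eta^2\delta^2+o(1)$, because $\omega^2\Lambda\leq\delta^2\PP/\Lambda\leq N\delta^2$. The function $\sqrt m$ has Lipschitz constant $CsE+o(1)$. For small $\eta$, Lemma~\ref{lem:clock} therefore applies on $[-2T,-1/s]$ and yields functions $h_i$.

Index the iterations by $k=-T,\ldots,k_1$, where $k_1=-\lceil3/s\rceil$. Prescribe $\vv_{-T}=0$ and, for $k>-T$,
$$
	\vv_{i,k}=\big(p_i(k+\lambda_i),\ v_i^\mathrm{c}(k+T)-\varrho_ie^{2\sigma k}\big).
$$
Let $\x_k=-\sum_{j=0}^{k+T}M_j\vv_{k-j}$, and define
\begin{gather*}
	b_{i,k}=\nabla h_i(\x_{i,k})-\vv_{i,k},\\
	f_{i,k}(x)=\tfrac12\norm{x}^2+h_i(x)-\ip{b_{i,k}}{x}.
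\end{gather*}
By construction, $\x_k$ is exactly the trajectory of the method on these costs.

\emph{Step 4: admissibility.} Apart from the clock run, the inputs are truncated sums of exponentials. The $M_j$ are summable, so truncation has an effect $o(1)$, and so does the shift by $\sigma$ of the points at which $M$ is evaluated. Using $M(1)=\one\one^\top/N$ for the transfer block and for the zero-sum vectors $\tau$ and $\varrho$, we obtain
$$
	\x_{i,k}=\big((y_i+p_i/\ell)(k+\lambda_i),\ x_i^\mathrm{c}(k+T)\big)+o(1).
$$
Define $t_{i,k}$ by $x_i^\mathrm{c}(k+T)=\beta(t_{i,k}+T)$. By~\eqref{eq:lags}, $t_{i,k}-k-\lambda_i$ is bounded and tends to zero as $k+T\to\infty$. While $k+T$ stays bounded, the curves are themselves $o(1)$. Hence $t_{i,k}\in[-2T,-1/s]$ for large $T$, and the values of the curves at $t_{i,k}$ and at $k+\lambda_i$ differ by $o(1)$. Since $\nabla h_i$ is $\ell$-Lipschitz, \eqref{eq:hA} gives
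\begin{equation}\label{eq:tilt}
	b_{i,k}=\big(0,\ 2\beta(k+T)+\varrho_ie^{2\sigma k}\big)+o(1).
\end{equation}
The drift is thus $\delta/2+o(1)$, and Assumption~\ref{as:main}\emph{(ii)} holds.

To locate the solution, first drop the term $o(1)$ in~\eqref{eq:tilt}. The argument of $\nabla h_i$ in~\eqref{eq:hO} is the same point for all nodes. At this point, $\nabla f_{i,k}$ has first block $\eta(\hat p_i^*+\xi)e^{(\sigma+\ii\omega)t}$, last coordinate
$$
	2\beta(t-k)+\bar r(t)+\varrho_i(e^{2\sigma t}-e^{2\sigma k}),
$$
and zeros elsewhere. We have $|\bar r|\leq CE<2\beta/s$, so some $t$ with $|t-k|\leq1/s$ solves $2\beta(t-k)+\bar r(t)=0$. For this $t$ the gradients sum to zero, and the point is the solution. Its probe coordinate is zero, and the local gradients there have norm at most $\eta G+o(1)$. Restoring the dropped term changes the solution and these gradients by $o(1)$. So Assumption~\ref{as:main}\emph{(iii)} holds.

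\emph{Step 5: conclusion.} We have $b_{i,-T}=\nabla h_i(0)$. Precede the sequence by the costs $\frac12\norm{x}^2+\vartheta(h_i(x)-\ip{\nabla h_i(0)}{x})$, with $\vartheta$ rising slowly from $0$ to $1$. This prefix is admissible because $\nabla h_i$ is bounded, and it leaves $\x$ and $\vv$ at zero. Lemma~\ref{lem:finite} now bounds the error by $E$. But $\nu k_1/2\geq-4$, so by~\eqref{eq:common} the probe coordinate of $\x_{i,k_1}$ is at least $100e^{-4}E-o(1)>E$. This contradiction proves $\Err>E$ when $\Gamma\geq\Gamma_0$.

If $\Gamma<\Gamma_0\leq\kappa$, decrease $G$ to $\kappa\delta/\Gamma_0$. This shrinks the admissible class and changes the claimed bound by at most a factor $\Gamma_0^{1/6}$. If $\kappa<\Gamma_0$, it suffices to show $\Err\geq\delta/N$. Start from $\frac12x^2$ at all nodes and then add $\delta x$ at node $N$. The solution moves by $\delta/N$, while node $1$ stays at zero because $M_0$ is lower triangular. Lemma~\ref{lem:finite} completes the proof. \hfill$\blacksquare$

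\section{Conclusions}
We have found the optimal tracking error of exact linear methods as a function of conditioning, drift and heterogeneity, and shown that dual regularization improves on it by an unbounded factor. This gives a worst-case proof of the advantage observed in~\cite{source}, for one iteration per sample. We have not determined the sharp dependence on the network. The lower bound also does not cover Taylor-based prediction, which uses additional local solves.

\appendix

\subsection{Proofs of Lemmas~\ref{lem:exact} and~\ref{lem:finite}}\label{app:first}
For the static costs $\frac12\norm{x}^2+\frac12x^\top H_ix-\ip{b_i}{x}$, the estimates are the step response of the rational matrix $F=(I+MH)^{-1}M$ to $b$. They converge for all $b$, so the Taylor coefficients of $F$ tend to zero, and $F$ has no pole in the closed disk. The choice $H=0$ gives the claims on $M$. Since $(I+MH)^{-1}=I-FH$, the determinant of $I+MH$ has no zero in the closed disk.

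Take $H_i=(1/\ell+r)^{-1}uu^\top$ and $H_j=\ell u'u'^\top$, with $r\geq0$ and unit vectors $u,u'\in\reals^2$, and let the other blocks vanish. With $g=\ip{u}{u'}^2$, the determinant condition reads
$$
	(K_{ii}+r)K_{jj}-gK_{ij}K_{ji}\neq0,\quad r\geq0,\ g\in[0,1].
$$
The cases $g=0$, $g=1$ and $r=0$ show that $K_{ii}$, $S_{ij}$ and $S_{ij}/K_{ii}$ omit $(-\infty,0]$. The last function equals $1$ at $\zeta=0$, since $M_0$ is triangular. Its square root has positive real part and is real on the real axis. By Harnack's inequality, this square root is at least $\tanh(z/2)\geq z/3$ at $e^{-z}$. This proves Lemma~\ref{lem:exact}.

For Lemma~\ref{lem:finite}, play the finite sequence forward, then backward, then hold the initial costs, and repeat with longer and longer holding times. The result is admissible. While the initial costs are held $\vv=0$, so the contribution of all earlier inputs to~\eqref{eq:linear} tends to zero. The iterates of a forward pass depend continuously on this contribution. They therefore approach those of the first pass, whose errors are then at most $\Err$.

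Apply this to the costs $\frac12(x-b_k)^2$, $-T\leq k\leq0$, with $b_{-T}=0$ and $b_k=(\delta/z)e^{zk}$ afterwards. They are admissible for large $T$. As $T\to\infty$, the final error vector tends to $(\delta/z)(M(e^{-z})\one-\one)$, which gives~\eqref{eq:common}. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:pump}}\label{app:pump}
Call $\Omega\in(0,1]$ \emph{good} if there is a pump of strength $c_1\delta^2/\Omega^2$, where $c_1\leq1$ is a small constant. Scaling down the amplitudes preserves~\eqref{eq:pump}. Suppose that some data satisfy all of~\eqref{eq:pump} except the last condition, with $\Lambda\leq C\PP$ and $\omega\leq\Omega$. Scaling down then gives a pump of strength $\min\{\PP,\delta^2/(C\Omega)^2\}$. If $\hat p^*=-\xi\one$, we may also scale up, and so reach strength $\delta^2/(C\Omega)^2$.

We need one comparison. Let $F$ be any of the functions $K_{ii}$, $S_{ij}$. Then $\re F^{\pm1/4}\geq|F|^{\pm1/4}/\sqrt2$, and the Poisson kernel at $e^{-\Omega}$ is at least $c/\Omega$ for $0\leq\omega\leq\Omega$. So the means of $|F(e^{-\ii\omega})/F(e^{-\Omega})|^{\pm1/4}$ over this interval are at most $C$. Summing over all $F$ and both signs, we find one $\omega\in[0,\Omega]$ with
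\begin{equation}\label{eq:compare}
	cF(e^{-\Omega})\leq|F(e^{-\ii\omega})|\leq CF(e^{-\Omega})\quad\text{for all }F.
\end{equation}

\emph{Claim 1: if $\Omega$ is not good, then $S_{ij}(e^{-\Omega})>\theta^2\Omega^2$ for some $i\neq j$,} where $\theta$ is a small constant fixed before $c_1$. Suppose otherwise. By~\eqref{eq:harnack} and~\eqref{eq:compare}, there is $\omega\leq\Omega$ with $|K_{ii}^\omega|\leq C\theta^2$ and $|K_{ij}^\omega K_{ji}^\omega|\leq C\theta^4$ for all $i\neq j$.

If some $|K_{ji}^\omega|\geq\theta$, then $i\neq j$ and $|K_{ij}^\omega|\leq C\theta^3$. Take $\hat p_i=1$ and $\hat p_j=-K_{ji}^\omega/|K_{ji}^\omega|$, with the other entries, $\hat p^*$ and $\xi$ zero. Then $\gamma_j=|K_{ji}^\omega|+O(\theta^2)$, $\gamma_i=O(\theta^2)$, the other slacks vanish, and $\Lambda\leq C\PP$. If instead all entries of $K^\omega$ are below $\theta$ in modulus, take $\xi=1$, $\hat p^*=-\one$ and $\hat p=-2\cdot\one$. Then every $\gamma_i\geq1/2$ and $\Lambda\leq C$. In both cases scaling shows that $\Omega$ is good, a contradiction.

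For the next two claims we use inputs supported on the pair $i,j$ of Claim~1, with $\hat p_j=-K_{ji}^\omega\hat p_i/K_{jj}^\omega$. They give $\hat y_j=0$ and $\hat y_i=-S\hat p_i$, where $S=S_{ij}(e^{-\ii\omega})$.

\emph{Claim 2: $\Omega_0$ is good.} Otherwise, Claim~1 and~\eqref{eq:compare} give $\omega\leq\Omega_0$ with $|S|\geq c\Omega_0^2\geq24/\ell$. Take
$$
	\hat p_i=\frac G2,\quad\hat p_i^*=\frac{GS}{|S|},\quad\xi=-\frac{\hat p_i^*}{\ell+N},\quad\hat p_j^*=\ell\xi,
$$
and let the other entries of $\hat p^*$ vanish. The first line of~\eqref{eq:pump} holds and $\hat y_j^*=0$, so only node $i$ contributes to $\PP$ and $\Lambda$. Since $|\hat y_i^*|\leq2G/\ell$,
$$
	\PP\geq G^2(|S|/4-3/\ell)\geq G^2|S|/8,\qquad\Lambda\leq G^2|S|.
$$
As $G^2\Omega_0^2=\delta^2/\Omega_0^2$, scaling down shows that $\Omega_0$ is good.

\emph{Claim 3: if $\Omega\geq s$ is not good, then $S_{ij}(e^{-s})\geq cs\Omega$.} Suppose that $\re S=-\varepsilon|S|<0$ at some $\omega\in(0,\pi]$. With $\hat p^*=0$ and $\xi=0$ we get $\PP=\varepsilon\Lambda$, and hence, after scaling, a pump of strength $\varepsilon^2\delta^2/\omega^2$. Therefore $\varepsilon\leq\omega/\Omega$, and at all frequencies
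$$
	\arg S\leq\tfrac\pi2(1+\omega/\Omega).
$$
Substitute $\zeta=(1-w)/(1+w)$, and let $a=\tanh(s/2)$ and $b=\tanh(\Omega/2)$. The point $w=\ii u$ corresponds to $\omega=2\arctan u$, so $\omega/\Omega\leq u/b$. The function $\log S_{ij}$ is analytic on the closed right half-plane, including infinity, and real on the positive axis. Cauchy's formula gives
$$
	\log\frac{S_{ij}(e^{-\Omega})}{S_{ij}(e^{-s})}=\frac2\pi\int_0^\infty\frac{u(b^2-a^2)\arg S}{(u^2+a^2)(u^2+b^2)}\,du.
$$
The right side is at most $\log(b/a)+\pi/2$. Claim~3 follows from Claim~1 and $b/a\leq3\Omega/(2s)$.

If $s$ is good, take $\Omega=s$ and $J=s^2$. Otherwise, halving repeatedly from $\Omega_0$, we find a good $\Omega\in(s,\Omega_0]$ such that $\max\{s,\Omega/2\}$ is not good. By Claim~3, $J=cs\Omega$ satisfies~\eqref{eq:J}. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:valve}}\label{app:valve}
Write $K_q=K(e^{-qs})$. By~\eqref{eq:common}, $K_q\one=\one+O(\eta+1/\ell)$ for $q=1,2$. Fix a small constant $\theta$. We may assume $\eta+1/\ell\leq\theta$.

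\emph{Case 1: the second singular value of $K_1$ is at least $\theta^2J$.} The span of the first two left singular vectors contains a vector orthogonal to $\one$. So there is a real $a^0$ with $\norm{a^0}\leq C$ such that $y^0=-K_1a^0/J$ has zero sum and $\norm{y^0}_\infty=|y_l^0|=1$ for some $l$. Choose $\vartheta\in[0,1/2]$ with $|y_i^0-\vartheta y_l^0|\geq1/(8N)$ for all $i$. This is possible because the excluded values have measure at most $1/4$. The number $\bar y=\vartheta y_l^0$ is the mean of the $y_i^0$ with the weights $\pi=(1-\vartheta)\one/N+\vartheta\mathbf{e}_l$. Hence the numbers $\tau_i=\pi_i(y_i^0-\bar y)$ sum to zero.

Put $a=\varepsilon(a^0+J\bar y\one)$ and $y=-K_1a/J=\varepsilon(y^0-\bar yK_1\one)$. Then $\tau_iy_i\geq c\varepsilon$ and $|a_iy_i|\leq C\varepsilon^2$. For a small constant $\varepsilon$, there is thus $c_2$ with $\tau_iy_i\geq5c_2$ and $|a_iy_i|\leq c_2$. Take $\nu=s$ and use one coordinate, with $\tilde p=\tau+ae^{st}$ and $\tilde y=ye^{st}$. The two integrals are $\tau_iy_ie^{st}+\frac12a_iy_ie^{2st}$ and $\frac12a_iy_ie^{2st}$, as required.

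\emph{Case 2: it is below $\theta^2J$.} Here the constants in $O(\cdot)$ do not depend on $\theta$. We have $K_1=uw^\top+O(\theta^2J)$. Since $K_1\one=\one+O(\theta)$, we can normalize so that $w^\top\one=1$ and $u=\one+O(\theta)$. Let $|w_l|=\norm{w}_\infty\geq1/N$ and $j\neq l$.

We claim that $|w_j|<\theta|w_l|$. Otherwise $[K_1]_{jj}\geq\theta|w_l|/2$, while the principal minor on $\{l,j\}$ is $O(\theta^2J|w_l|)$. More generally, if all entries of $w$ are at least $\theta|w_l|$ in modulus, this argument gives $S_{ii'}(e^{-s})=O(\theta J)$ for all $i\neq i'$. Since $[K_1]_{ll}\geq1/(2N)$, \eqref{eq:harnack} then gives $s^2=O(\theta J)$ too, contradicting~\eqref{eq:J}. So the claim holds for at least one $j$, which we now fix.

Put $a=\mathbf{e}_j-(w_j/w_l)\mathbf{e}_l-\theta J\one$. Then $a=\mathbf{e}_j+O(\theta)$ and $y=-K_1a/J=\theta\one+O(\theta^2)$. Take $\nu=2s$ and the two coordinates
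\begin{align*}
	\tilde p&=\big(ae^{st},\ \tfrac12(\one/N-\mathbf{e}_j)-\theta J\one e^{2st}\big),\\
	\tilde y&=\big(ye^{st},\ \theta K_2\one e^{2st}\big).
\end{align*}
The first integral is $\theta(1/(2N)+O(\theta))e^{2st}$, and the second is at least $-O(\theta^2)e^{2st}$. So $c_2=\theta/(10N)$ works. In both cases the bound on $\ip{\tilde p_i}{\dot{\tilde y}_i}$ is immediate. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:clock}}\label{app:last}
We use the interpolation criterion of~\cite{taylor}. Suppose that a bounded family of points $X_a$, gradients $P_a$ and values $\Phi_a$ satisfies, for all $a,b$,
\begin{equation}\label{eq:gap}
	\Phi_b-\Phi_a-\ip{P_a}{X_b-X_a}-\frac{\norm{P_a-P_b}^2}{2\ell}\geq0.
\end{equation}
Then it is interpolated by a convex $\ell$-smooth function with bounded gradient. Indeed, put $Y_a=X_a-P_a/\ell$. By~\eqref{eq:gap}, the Lipschitz convex function $\sup_a\{\Phi_a-\norm{P_a}^2/(2\ell)+\ip{P_a}{\cdot-Y_a}\}$ has subgradient $P_a$ at $Y_a$. Its Moreau envelope with parameter $1/\ell$ is the interpolant.

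Let $\dot\phi=\ip{p}{\dot y}$ and $\phi^*=\phi-\ip{p^*}{y-y^*}-B$, so that $\dot\phi^*=\ip{p^*}{\dot y^*}+\beta r$. Assign to the points in~\eqref{eq:hA} the values $\phi+\norm{p}^2/(2\ell)+\beta^2(t+T)^2/2$, and to those in~\eqref{eq:hO} the same expression with stars. Take $a$ at time $t$ and $b$ at time $u$, and let $d=\beta|u-t|$. The left side of~\eqref{eq:gap} equals $d^2/2-\Delta^2/(2\ell)+\Theta$. Here $\Delta$ is the difference between the last coordinates of the two gradients, and $\Theta$ is as follows.

If both points are unstarred, $\Theta=\int_t^u\ip{p-p(t)}{\dot y}$. If both are starred,
$$
	\Theta=\int_t^u\big[\ip{p^*-p^*(t)}{\dot y^*}+\beta(r-r(t))\big].
$$
In these two cases~\eqref{eq:c2} gives $|\Theta|\leq d^2/16$ and $|\Delta|\leq2d$, which suffices.

If only $b$ is starred,
\begin{multline*}
	\Theta=\big[\ip{p-p^*}{y-y^*}-B\big](t)\\+\int_t^u\big[\ip{p^*-p(t)}{\dot y^*}+\beta r\big].
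\end{multline*}
If only $a$ is starred,
$$
	\Theta=B(t)+\int_t^u\big[\ip{p-p^*(t)}{\dot y}-\beta r(t)\big].
$$
In both, the leading term is at least $m_0:=m(t)$. Between $t$ and $u$ we have $\sqrt m\leq\sqrt{m_0}+d$. By~\eqref{eq:c1} and~\eqref{eq:c2}, each integral is therefore at most $(2d\sqrt{m_0}+3d^2)/16\leq(m_0+4d^2)/16$ in modulus. Also $|\Delta|\leq2d+\sqrt{m_0}$, so $\Delta^2/(2\ell)\leq(m_0+4d^2)/16$. These two losses total at most $m_0+d^2/2$, and~\eqref{eq:gap} holds. \hfill$\blacksquare$

\subsection{Tracking error of the regularized ADMM}\label{app:reg-admm}
From now on constants depend only on the graph, and $\Delta$ denotes a difference. We have $\mu=1$, $1\leq\rho\leq\sqrt\kappa$ and $G=\rho^2\delta$. The matrices $\Pi_\pm=(I\pm\Pm)/2$ are complementary orthogonal projections, and $\Pi_-\Am\x_k^*=0$. Since $2\Am^\top\Pi_-\Am$ is the graph Laplacian, there is $\w_k^*$ in the range of $\Pi_-\Am$ with $\Am^\top\w_k^*=\nabla f_k(\x_k^*)$ and $\norm{\w_k^*}\leq CG$.

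Let $\epsilon=\rho^{-2}$, and compare two values of $\z$ in~\eqref{eq:admm} under the same costs. With $Q=\norm{\Delta\x}^2+\epsilon\norm{\Delta\w}^2$, strong convexity gives
$$
	\norm{\Delta(\z-2\w)}^2\leq\norm{\Delta\z}^2-4\rho Q,
$$
and $\rho^2\norm{\Delta\x}^2\leq\norm{\Delta\z}^2\leq(4+\dM)\rho^2Q$. The iteration is thus a contraction with factor $1-1/((4+\dM)\rho)$.

Its fixed point $(\z_k^\circ,\x_k^\circ,\w_k^\circ)$ satisfies $\Pi_+\w_k^\circ=0$ and $\Pi_-(\Am\x_k^\circ+\epsilon\w_k^\circ)=0$. For consecutive fixed points, orthogonality yields
\begin{align*}
	0&=\ip{\Delta\w^\circ}{\Am\Delta\x^\circ+\epsilon\Delta\w^\circ}\\
	&\geq\norm{\Delta\x^\circ}^2+\epsilon\norm{\Delta\w^\circ}^2-\sqrt N\delta\norm{\Delta\x^\circ}.
\end{align*}
Hence $\norm{\Delta\z^\circ}\leq C\rho\delta$. It follows that $\limsup\norm{\z_k-\z_k^\circ}\leq C\rho^2\delta$ and $\limsup\norm{\x_k-\x_k^\circ}\leq C\rho\delta$. In the same way,
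\begin{align*}
	0&=\ip{\w_k^\circ-\w_k^*}{\Am(\x_k^\circ-\x_k^*)+\epsilon\w_k^\circ}\\
	&\geq\norm{\x_k^\circ-\x_k^*}^2-\epsilon\norm{\w_k^*}^2/4,
\end{align*}
so the bias is at most $CG/\rho$. Since $\rho\delta=G/\rho=\sqrt{G\delta}$, Theorem~\ref{th:main}\emph{(c)} follows. \hfill$\blacksquare$

\subsection{Tracking error of the exact ADMM}\label{app:exact-admm}
Let $\epsilon=0$ and $\alpha=1/2$, and let $\Delta$ be the increment from $k$ to $k+1$. Define $\gv_k=\nabla f_k(\x_k)$, $\uv_k=\rho\Am(\x_k-\x_k^*)$ and
\begin{align*}
	Q_k&=\ip{\gv_k-\nabla f_k(\x_k^*)}{\x_k-\x_k^*},\\
	B_k&=f_k(\x_k^*)-f_k(\x_k)+\ip{\gv_k}{\x_k-\x_k^*}.
\end{align*}
Then $\frac12\norm{\x_k-\x_k^*}^2\leq B_k\leq Q_k$, and $\norm{\Delta\x^*}\leq\sqrt N\delta$. The update reads
\begin{equation}\label{eq:update}
	\z_{k+1}-\rho\Am\x_k^*=\Pi_+\uv_k+\Pi_-\w_k.
\end{equation}
The residual $\rv_k=\z_k-\z_{k+1}$ therefore has orthogonal parts $\rv_k^+=\Pi_+\w_k$ and $\rv_k^-=\Pi_-\uv_k$.

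\emph{Distance.} Let $D_k=\norm{\uv_k+\w_k}^2=\norm{\z_k-\rho\Am\x_k^*}^2$. The squared norm of~\eqref{eq:update} is $D_k-2\ip{\uv_k}{\w_k}-\norm{\rv_k}^2$, and $\ip{\uv_k}{\w_k}=\rho Q_k+\ip{\rv_k^-}{\w_k^*}$. The shift $\rho\Am\Delta\x^*$ is orthogonal to $\Pi_-\w_k$. Hence
\begin{equation}\label{eq:D}
	\Delta D\leq-2\rho Q_k+C\big(G\norm{\rv_k}+\rho^2\delta\sqrt{Q_k}+\rho^2\delta^2\big).
\end{equation}

\emph{Residual.} From $\Delta\w+\rho\Am\Delta\x=-\rv_k$ we get $\rv_{k+1}^+=-\rho\Pi_+\Am\Delta\x$ and $\rv_{k+1}^-=-\Pi_-\Delta\w$. Also $2\ip{\Delta\gv}{\Delta\x}\geq\norm{\Delta\x}^2-N\delta^2$. Thus
\begin{equation}\label{eq:r}
\begin{split}
	\norm{\rv_{k+1}}^2&\leq\norm{\rv_k}^2-2\rho\ip{\Delta\gv}{\Delta\x}\\
	&\leq\norm{\rv_k}^2-\frac{\norm{\rv_{k+1}^+}^2}{\dM\rho}+N\rho\delta^2.
\end{split}
\end{equation}

\emph{Bregman term.} By convexity,
$$
	B_k\geq f_k(\x_k^*)-f_k(\x_{k+1})+\ip{\gv_k}{\x_{k+1}-\x_k^*}.
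$$
Moreover, $f_{k+1}(\x_{k+1}^*)\leq f_{k+1}(\x_k^*)$, and $f_{k+1}-f_k$ is $\sqrt N\delta$-Lipschitz. Therefore
\begin{multline*}
	\rho\Delta B\leq\ip{\Delta\w}{\uv_{k+1}}-\rho\ip{\rv_k^+}{\Am\Delta\x^*}\\+C\rho\delta\norm{\x_{k+1}-\x_k^*}.
\end{multline*}
On the other hand,
\begin{multline*}
	\Delta\ip{\rv^+}{\uv}=\ip{\Pi_+\Delta\w}{\uv_{k+1}}-\ip{\rv_k^+}{\rv_{k+1}^+}\\-\rho\ip{\rv_k^+}{\Am\Delta\x^*}.
\end{multline*}
Subtracting, the inner products reduce to $-\norm{\rv_{k+1}^-}^2+\ip{\rv_k^+}{\rv_{k+1}^+}$. Together with~\eqref{eq:r}, this shows that
$$
	\Psi_k=\rho B_k-\ip{\rv_k^+}{\uv_k}+\tfrac12\norm{\rv_k^+}^2+2\dM\rho\norm{\rv_k}^2
$$
satisfies
\begin{equation}\label{eq:Psi}
	\Psi_k\leq\Psi_{k-1}-\norm{\rv_k}^2+C\rho\delta\norm{\x_k-\x_k^*}+C\rho^2\delta^2.
\end{equation}
Since $|\ip{\rv_k^+}{\uv_k}|\leq\rho B_k/2+\dM\rho\norm{\rv_k}^2$, the quantity $\Psi_k$ lies between two positive multiples of $\rho(B_k+\norm{\rv_k}^2)$.

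\emph{Size of the stored error.} Let $Z_k=D_{k+1}+\rho\Psi_k$ and $H_k=Q_k+\norm{\rv_k}^2$. By~\eqref{eq:D}, \eqref{eq:Psi} and Young's inequality,
\begin{equation}\label{eq:Z}
	Z_k\leq Z_{k-1}-\tfrac12\rho H_k+C\rho^3\delta^2.
\end{equation}
Because $\z_0=0$ and $\Pi_-\z_{k+1}=\Pi_-\w_k=\Pi_-\z_k-\rho\Pi_-\Am\x_k$, the vector $\Pi_-\w_k$ stays in the range of $\Pi_-\Am$, on which $\Am^\top$ is injective. So $\norm{\w_k}\leq C(\norm{\gv_k}+\norm{\rv_k})$. Cocoercivity gives $\norm{\gv_k}\leq\sqrt{\kappa Q_k}+\sqrt NG$. With $\rho^2\leq\kappa$ and $W^2:=\kappa\rho^2\delta^2\geq G^2$, we obtain $Z_k\leq C(\kappa H_k+W^2)$. Then~\eqref{eq:Z} becomes $(1+c\rho/\kappa)Z_k\leq Z_{k-1}+C\rho^3\delta^2$, and hence
\begin{equation}\label{eq:Zbound}
	Z_k\leq CW^2\quad\text{for all large }k.
\end{equation}

\emph{Size of a burst.} For such $k$, both $\rho\norm{\rv_k}$ and the norm of~\eqref{eq:update} are at most $CW$. Consequently,
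$$
	\rho Q_k=\ip{\Pi_+\uv_k}{\rv_k^+}+\ip{\rv_k^-}{\Pi_-\w_k-\w_k^*}\leq CW\norm{\rv_k},
$$
and so $\Psi_k\leq CW\norm{\rv_k}$. Substituting in~\eqref{eq:Psi},
$$
	\Psi_k\leq\Psi_{k-1}-c\Psi_k^2/W^2+C\delta\sqrt{\rho\Psi_k}+C\rho^2\delta^2.
$$
Let $\bar\Psi=(\delta\sqrt\rho\,W^2)^{2/3}=\rho\delta^2(\kappa\rho)^{2/3}$, which is at least $\rho^3\delta^2$. Whenever $\Psi_k$ exceeds a large multiple of $\bar\Psi$, it is smaller than $\Psi_{k-1}$ by a fixed positive amount. Hence $\limsup\Psi_k\leq C\bar\Psi$, and
$$
	\limsup_{k\to\infty}\norm{\x_k-\x_k^*}\leq C\delta(\kappa\rho)^{1/3}=C\,\Gamma^{1/3}\sqrt{G\delta}.
$$
This is Theorem~\ref{th:main}\emph{(b)}. \hfill$\blacksquare$

\end{document}
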